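# Locally Differentially Private Frequency Estimation via Entangled Randomized Response: Optimal Error with One-Bit Reports

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized Response (RR) estimates how many of $n$ contributors hold a given bit, with variance $V=ne^{\varepsilon}/(e^{\varepsilon}-1)^2$. Joint Randomized Response lowers this variance by correlating the contributors' perturbations, but its variance remains linear in $n$, and it gains essentially nothing on balanced data. We determine how far correlated perturbation can go when the correlation may be any finite-dimensional quantum state prepared by a trusted server. Each contributor still sends one classical bit in one round, and the collector's whole view must be differentially private. For fixed $\varepsilon$ and $n\to\infty$, the optimal worst-case mean squared error is $(1+o(1))\sqrt V$, provided that the collector may also hold a share of the state. The upper bound has pure $\varepsilon$-privacy even if all other contributors collude with the collector. The lower bound holds without collusion and for $(\varepsilon,o(1))$-privacy. A classical collector using the ordinary RR estimator attains the same optimum on nearly balanced data, and with a different parameter attains $(1.09+o(1))V^{2/3}$ on all data. Classical correlations cannot achieve error $o(n)$ with one-bit reports.

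**Keywords:** local differential privacy, randomized response, frequency estimation, entanglement

## 1 Introduction

Local Differential Privacy (LDP) lets an untrusted collector learn statistics from reports that contributors perturb themselves. Its basic task is to count the contributors who hold a given binary value. Randomized Response (RR) [2] does this with one bit per contributor and a mean squared error (MSE) linear in their number $n$. At a fixed privacy budget, linear MSE is unavoidable if the contributors randomize independently [3, 4].

Zheng et al. [1] proposed to keep the reports and the estimator of RR and to change only the joint distribution of the perturbations. In their Joint Randomized Response (JRR), an auxiliary server pairs the contributors secretly, and the two members of a pair perturb their values in a negatively correlated way. The gain can be large on skewed data. It is bounded in $n$, however, and it vanishes when the two values are equally frequent. Correlated noise can match the accuracy of a trusted curator if the reports are real numbers [8], but that gives up the one-bit format.

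*How accurate can private frequency estimation be if each contributor sends one bit and the perturbations are coordinated in advance?*

In JRR, each contributor receives a share of a resource that is independent of the data, and answers using only that share and their own value. The most general such resource in quantum mechanics is an entangled state. We answer the question for this class of resources. Throughout, the budget $\varepsilon$ is fixed, $n\to\infty$, and $V$ is the variance of RR.

Our contributions are as follows.

- We introduce **Entangled Randomized Response (ERR)**, in which each contributor measures one qubit and reports the outcome. ERR is $\varepsilon$-private against the collector and all other contributors together (Theorem 1).
- With a classical collector and the RR estimator, ERR achieves MSE $(1+o(1))\sqrt V$ on nearly balanced data. A second parameter choice achieves $(1.09+o(1))V^{2/3}$ on all data (Theorem 2 and Corollary 1). If the collector also holds a share of the state, ERR achieves $(1+o(1))\sqrt V$ on all data (Theorem 3).
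- We prove that no one-round scheme with one-bit reports and an $(\varepsilon,o(1))$-private view has worst-case MSE below $(1-o(1))\sqrt V$. This holds for all finite-dimensional states, all measurements and all estimators (Theorem 5). One lemma of the proof also shows that classical correlations give $\Omega(n)$, so entanglement is necessary for the improvement.
- We show that the square-root limit is specific to one bit. For every fixed $k$, reports with $k$ possible values achieve MSE $O(n^{2/(2k-1)})$ with a classical collector (Theorem 4).

Section 2 defines the model, and Section 3 gives two examples. Section 4 presents ERR, and Section 5 presents the lower bound. Section 6 discusses related work, and Section 7 lists the questions that remain open. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Problem Formulation

Contributor $i\in[n]$ holds $x_i\in\{-1,1\}$. The collector wants the number $n_1$ of values equal to $1$. Equivalently, it wants $\Sigma=\sum_i x_i=2n_1-n$.

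**Definition 1 (One-bit scheme).** A one-bit scheme has three steps.

1. A server prepares a state $\omega$ on finite-dimensional registers $\mathcal H_0\otimes\mathcal H_1\otimes\dots\otimes\mathcal H_n$, independently of the data. Contributor $i$ receives $\mathcal H_i$, and the collector receives $\mathcal H_0$.
2. Contributor $i$ applies a two-outcome measurement $\{M^i_{y|x_i}\}_{y=\pm1}$ to $\mathcal H_i$ and reports the outcome $y_i$.
3. The collector measures $\mathcal H_0$ in a way that may depend on $y=(y_1,\dots,y_n)$, and outputs an estimate $\hat n_1$.

The *collector is classical* if $\mathcal H_0$ is trivial. The *scheme is classical* if every register holds a classical random variable. RR and JRR are classical schemes. As in the server-based instantiation of JRR, the server sees no reports and does not collude with the collector.

We write $\mathrm{MSE}(x)=\mathrm E(\hat n_1-n_1)^2$. For $\hat\Sigma=2\hat n_1-n$ we have $\mathrm E(\hat\Sigma-\Sigma)^2=4\,\mathrm{MSE}(x)$. Asymptotic notation may hide a dependence on $\varepsilon$, but never on $x$.

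### 2.2 Local Differential Privacy with Correlated Reports

When perturbations are correlated, one report can carry information about the noise in another. We therefore protect the collector's whole *view*, which consists of $y$ and $\mathcal H_0$.

**Definition 2 (Privacy).** A scheme is $(\varepsilon,\delta)$-*private* if
$$\Pr[E\mid x]\le e^\varepsilon\Pr[E\mid x']+\delta$$
for all $x,x'$ differing in one coordinate and every event $E$ determined by a measurement of the view.

**Definition 3 (Collusion-proofness).** A scheme is $\varepsilon$-*collusion-proof* if, for all $i$, $x_i$ and $y_i$,
$$\mathrm{tr}_i\big[M^i_{y_i|x_i}\,\omega\big]\preceq e^\varepsilon\,\mathrm{tr}_i\big[M^i_{y_i|-x_i}\,\omega\big].$$

Definition 3 protects $x_i$ from an adversary who holds $y_i$ and all the other registers, unmeasured. By post-processing, it implies $(\varepsilon,0)$-privacy. It also implies the condition used in [1], for any number of colluders. That condition concerns a single report, given the truthfulness of the colluders' reports.

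Our constructions satisfy Definition 3, and our lower bound assumes only Definition 2. We claim no lower bound under the single-report condition of [1] alone.

### 2.3 Review of RR and JRR

RR reports $x_i$ with probability $p=e^\varepsilon/(1+e^\varepsilon)$ and $-x_i$ with probability $q=1-p$. Put
$$\tau=p-q=\tanh(\varepsilon/2),\qquad \kappa=\frac{\sqrt{1-\tau^2}}{\tau},\qquad V=\frac{npq}{(p-q)^2}=\frac{\kappa^2n}{4}.$$
The RR estimator is $\hat\Sigma=\sum_iy_i/\tau$, and it has $\mathrm{MSE}(x)=V$.

JRR gives the truthfulness indicators of each pair a correlation coefficient $\rho\in[-q/p,1]$. At the same value of $p$, its variance is [1, Theorem 3]
$$V\left(1+\rho\,\frac{\Sigma^2-n}{n(n-1)}\right).$$
This is $\Theta(n)$ for every $x$, and it is $(1+O(1/n))V$ when $\Sigma=0$.

## 3 Impact of Entanglement Among Data Contributors

We write a qubit in the basis $|u\rangle$, $u\in\{-1,1\}$, and set
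$$X|u\rangle=u|u\rangle,\qquad Z|u\rangle=|{-u}\rangle,\qquad Y=\mathrm iXZ.$$
The eigenvectors of $Z$ with eigenvalues $1$ and $-1$ are $|{\uparrow}\rangle=(|1\rangle+|{-1}\rangle)/\sqrt2$ and $|{\downarrow}\rangle=(|1\rangle-|{-1}\rangle)/\sqrt2$. Given an angle $\alpha$, contributor $i$ measures the $\pm1$-valued observable
$$A_i(x_i)=\cos\alpha\,X_i+x_i\sin\alpha\,Z_i. \tag{1}$$

**Example 1 (Independent perturbation).** Two contributors share $|{\uparrow\uparrow}\rangle$. Their reports are independent and $\mathrm E\,y_i=x_i\sin\alpha$. This is RR with $p-q=\sin\alpha$.

**Example 2 (Entangled perturbation).** They share $\cos\theta\,|{\uparrow\uparrow}\rangle-\sin\theta\,|{\downarrow\downarrow}\rangle$ instead. Then
$$\mathrm E\,y_i=x_i\sin\alpha\cos2\theta,\qquad \mathrm{Cov}[y_1,y_2]=-\cos^2\alpha\,\sin2\theta+x_1x_2\sin^2\alpha\,\sin^22\theta .$$

In JRR the covariance of a pair is $4\rho pq\,x_1x_2$, so its sign changes with the data. In Example 2, a small $\theta>0$ gives a negative covariance of order $\theta$ on all four inputs. The signal changes only by order $\theta^2$.

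The examples raise three questions. Can this effect cancel almost all the noise of $n$ contributors? Can it do so under pure differential privacy? Could other states or measurements do better? Section 4 answers the first two questions, and Section 5 answers the third.

## 4 Entangled Randomized Response

### 4.1 A General ERR Mechanism

ERR has two parameters: a number $\eta>0$ and a bounded nonzero function $f:\mathbb Z\to\mathcal H_0$. Let $J=\sum_iX_i$ and $J(u)=\sum_iu_i$. Let $\mu(s)\propto e^{-\eta|s|}$ be the two-sided geometric distribution on $\mathbb Z$. The server prepares
$$\omega\propto\sum_{s\in\mathbb Z}\mu(s)\,|\psi_s\rangle\langle\psi_s|,\qquad \psi_s=2^{-n/2}\sum_{u\in\{-1,1\}^n}f\big(J(u)-s\big)\otimes|u\rangle . \tag{2}$$
Each contributor measures (1), with the angle given by
$$\tan(\alpha/2)=e^{-\eta}\tanh(\varepsilon/4). \tag{3}$$

The function $f$ controls the total noise $J$, and the secret shift $s$ provides privacy. As $\eta\to0$, we have $\sin\alpha\to\tau$ and $\cot\alpha\to\kappa$.

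### 4.2 Data Privacy Analysis

**Theorem 1.** *For every $n$, $\eta$ and $f$, ERR is $\varepsilon$-collusion-proof.*

The proof is in Appendix A.

### 4.3 Data Utility Analysis

From now on, $\eta=n^{-1/8}$ and $\phi(z)=(2\pi)^{-1/4}e^{-z^2/4}$. We begin with a classical collector. Take $f(t)=\phi(t/\ell)$ for a width $\ell$, and use the RR estimator $\hat\Sigma=\sum_iy_i/\sin\alpha$.

**Theorem 2.** *If $\ell=\Omega(n^{1/4})$ and $\ell=O(n^{1/3})$, then for every $x$,*
$$\mathrm{MSE}(x)\le\frac{1+o(1)}4\left(\kappa^2\ell^2+\frac n{\ell^2}+\frac{3\Sigma^2}{4\ell^4}\right).$$

The proof is in Appendix B. The first term is the total noise that remains. The other two arise because narrowing $J$ turns about $n/(4\ell^2)$ of the qubits from $\uparrow$ to $\downarrow$.

### 4.4 Choice of $\ell$

Substituting two values of $\ell$ into Theorem 2 gives the following bounds.

**Corollary 1.** *ERR with a classical collector has these guarantees for every $x$.*

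1. *If $\ell^2=\sqrt n/\kappa$, then $\mathrm{MSE}(x)\le(1+o(1))\big(\sqrt V+\tfrac34(\Sigma/n)^2V\big)$. This is $(1+o(1))\sqrt V$ when $|\Sigma|=o(n^{3/4})$, and also on average over uniformly random $x$.*
2. *If $\ell^6=3n^2/(2\kappa^2)$, then $\mathrm{MSE}(x)\le(1.09+o(1))V^{2/3}$.*

The constant in part 2 is $(3/2)^{4/3}4^{-1/3}$, rounded up.

### 4.5 ERR with a Collector's Share

A collector who holds part of the state can remove the dependence on $\Sigma$. Let $\mathcal H_0$ have basis $|z\rangle$, $-4n\le z\le4n$. Let $P|z\rangle=z|z\rangle$, and let $T$ be the cyclic shift $|z\rangle\mapsto|z+1\rangle$. Define
$$C=\frac{T^2+T^{-2}}2,\qquad R=2-C.$$
Let $F$ be the unit vector proportional to $\sum_{|z|\le n}\phi(z/\ell)|z\rangle$, where $\ell^2=\sqrt n/\kappa$. The server uses $f(t)=T^tF$.

Write $\{A,B\}=AB+BA$. After receiving $y$, the collector obtains $\hat\Sigma$ by measuring
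$$\Gamma(y)=\frac1{2\sin\alpha}\Big\{R,\ \sum_iy_i-\cos\alpha\,P\Big\}. \tag{4}$$
Subtracting $\cos\alpha\,P$ cancels the common noise. The factor $R$ compensates for the resulting loss of signal.

**Theorem 3.** *This scheme is $\varepsilon$-collusion-proof, and $\mathrm{MSE}(x)\le(1+o(1))\sqrt V$ for every $x$.*

Privacy follows from Theorem 1. The error bound is proved in Appendix C.

### 4.6 Discussions

#### 4.6.1 Extension to Longer Reports

The construction extends to reports that take $k$ values, with the data still binary.

**Theorem 4.** *For all fixed $k\ge2$ and $\varepsilon>0$, there is an $\varepsilon$-collusion-proof scheme with $k$-valued reports and a classical collector such that $\mathrm{MSE}(x)=O(n^{2/(2k-1)})$ for every $x$.*

The proof is in Appendix D. Three values already give $O(n^{2/5})$, and two bits give $O(n^{2/7})$.

#### 4.6.2 Assumptions on the Deployment

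Our bounds are asymptotic. They assume exact state preparation and exact measurements. The privacy of an honest contributor does not depend on the behavior of the others. The accuracy bounds require every contributor to follow the protocol.

## 5 Limits of One-Bit Reports

The lower bound has two parts. Privacy forces most contributors to use two measurements that are far from commuting. An uncertainty relation then bounds the error of any estimator built on such measurements.

### 5.1 A Normal Form

**Lemma 1.** *Every one-bit scheme can be put in the following form, without changing the view or increasing any $\mathrm{MSE}(x)$.*

- *The server draws a hidden variable $\lambda$ from a finite set. It determines angles $\alpha_1,\dots,\alpha_n\in[0,\pi/2]$ and a unit vector $\psi\in\mathcal H_0\otimes(\mathbb C^2)^{\otimes n}$.*
- *Contributor $i$ measures (1) with angle $\alpha_i$.*
- *The collector obtains $\hat\Sigma$ by measuring a Hermitian operator $\Gamma(y)$ that is independent of $\lambda$ and has norm at most $n$.*

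*For a classical scheme, all angles can be taken in $\{0,\pi/2\}$.*

The proof is in Appendix E.

Extend $\Gamma$ to a multilinear polynomial with operator coefficients. For $U\subseteq[n]$, let $\partial_U\Gamma$ be its mixed partial derivative in the variables of $U$. For fixed $\lambda$, put $S_i=\sin\alpha_i\,Z_i$ and
$$G_U=\Big(\prod_{i\in U}S_i\Big)\,(\partial_U\Gamma)(\cos\alpha_1X_1,\dots,\cos\alpha_nX_n).$$
Each $G_U$ is Hermitian. By Taylor expansion, the estimate on input $x$ is the observable
$$\Gamma\big(A_1(x_1),\dots,A_n(x_n)\big)=\sum_Ux_UG_U,\qquad x_U=\prod_{i\in U}x_i.$$

Define $e_U=\|G_U\psi\|^2$ if $|U|\ne1$, and $e_i=\|(G_i-1)\psi\|^2$ for singletons. For uniformly random $x$, Parseval's identity gives
$$\sigma_\lambda^2:=\mathrm E\big[(\hat\Sigma-\Sigma)^2\mid\lambda\big]=\sum_Ue_U. \tag{5}$$
Put $\sigma^2=\mathrm E_\lambda\,\sigma_\lambda^2=4\,\mathrm E_x\mathrm{MSE}(x)$.

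### 5.2 Small Angles Limit Accuracy

**Lemma 2.** *Fix $\lambda$ and $\kappa_0>0$. If $m\ge1$ contributors have $\tan\alpha_i\le1/\kappa_0$, then*
$$\kappa_0\sqrt m\le\frac{\sigma_\lambda^2}2+\kappa_0\sigma_\lambda+\sigma_\lambda\sqrt{1+(1+2\kappa_0)\sigma_\lambda}.$$
*In particular, $\sigma_\lambda^2\ge(2-o(1))\kappa_0\sqrt m$ for fixed $\kappa_0$ as $m\to\infty$.*

The proof is in Appendix F.

### 5.3 Privacy Forces Small Angles

Privacy does not bound the angles directly, because the collector does not know $\lambda$. For example, a contributor with $\alpha_i=\pi/2$ may be sending their value under a one-time pad. The next lemma shows that such angles are rare when the scheme is also accurate.

**Lemma 3.** *If the scheme is $(\varepsilon,\delta)$-private, then for every $\beta\in(0,1)$,*
$$\frac1n\sum_i\mathrm E_\lambda(\sin\alpha_i-\tau)_+\le\delta+\beta+2\sqrt{\beta\ln L}+2\sqrt{\frac{\sigma^2}{\beta n}}+\frac2n,$$
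*where $L=2n^3+1$. If all angles lie in $\{0,\pi/2\}$, one may take $L=3$.*

The proof is in Appendix G. It gives the collector a short hint about a $\beta$-fraction of the qubits. Accuracy then lets the collector guess the remaining values. The hint is too short to weaken the privacy of a typical contributor.

### 5.4 The Lower Bound

**Theorem 5.** *Fix $\varepsilon>0$ and let $\delta=o(1)$. For uniformly random $x$, every $(\varepsilon,\delta)$-private one-bit scheme satisfies*
$$\mathrm E_x\mathrm{MSE}(x)\ge(1-o(1))\sqrt V.$$
*If the scheme is classical, then $\mathrm E_x\mathrm{MSE}(x)=\Omega(n)$.*

*Proof.* Since $4\sqrt V=2\kappa\sqrt n$, we must show that $\sigma^2\ge(2-o(1))\kappa\sqrt n$. We may assume that $\sigma^2\le2\kappa\sqrt n$. With $\beta=n^{-1/4}$, the right side of Lemma 3 is then $o(1)$.

Fix $\gamma\in(0,1-\tau)$. The expected number of contributors with $\sin\alpha_i>\tau+\gamma$ is $o(n)$. By Markov's inequality, with probability $1-o(1)$ over $\lambda$, at least $(1-\gamma)n$ contributors have $\sin\alpha_i\le\tau+\gamma$. Apply Lemma 2 to each such $\lambda$, with $\kappa_0=\cot\arcsin(\tau+\gamma)$. This gives
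$$\sigma^2\ge(2-o(1))\,\kappa_0\sqrt{(1-\gamma)n}.$$
Letting $\gamma\to0$ proves the first claim.

In a classical scheme, a contributor with $\alpha_i=0$ has $G_i=0$ and hence $e_i=1$. By (5), the expected number of such contributors is at most $\sigma^2$. All others have $\sin\alpha_i=1$, so the left side of Lemma 3 is at least $(1-\tau)(1-\sigma^2/n)$. Take $L=3$, and choose a constant $\beta$ with $\beta+2\sqrt{\beta\ln3}\le(1-\tau)/2$. The inequality then fails if $\sigma^2/n$ is below a suitable positive constant and $n$ is large. ∎

### 5.5 Summary of Results

The table gives the optimal MSE of $\varepsilon$-private one-bit schemes, for fixed $\varepsilon$ and $n\to\infty$.

| Shared resource | Uniformly random data | Worst-case data |
|---|---|---|
| Classical randomness | $\Theta(V)$ | $\Theta(V)$ |
| Entanglement, classical collector | $(1+o(1))\sqrt V$ | between $(1-o(1))\sqrt V$ and $(1.09+o(1))V^{2/3}$ |
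| Entanglement, collector holds a share | $(1+o(1))\sqrt V$ | $(1+o(1))\sqrt V$ |

Every entry remains valid if collusion-proofness is required. It also remains valid if privacy is relaxed to $(\varepsilon,o(1))$.

## 6 Related Work

Several mechanisms correlate short reports. Besides JRR [1], CorBin-FL [5] gives pairs of clients common randomness for one-bit quantization, and Sun et al. [6] have respondents draw cards without replacement. For fixed $\varepsilon$, their errors on balanced data remain linear in $n$.

Longer reports behave differently. Vithana et al. [7] use correlated Gaussian noise, and Pathegama et al. [8] reach the optimal central cost under pure privacy with real-valued reports. Our separation between classical and entangled schemes concerns one-bit reports and does not conflict with those results. The shuffle model [9] also improves on RR, but it must hide who sent each report. In our model the collector knows every sender.

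In quantum LDP with independent contributors, quantum reports give no advantage for binary data [10]. Nam et al. [11] obtain better error exponents for some larger domains. Other work studies how entanglement affects the privacy of quantum mechanisms [12, 13], implements a shuffler with entanglement [14], or gives a quantum advantage for two-party privacy [15]. Private estimation in entangled sensor networks appears in [16], and Spencer et al. [17] study it under differential privacy. We know of no earlier result that achieves sublinear counting MSE from one non-anonymous private bit per contributor, or that bounds all entangled schemes of this kind.

Our states come from quantum metrology. The vectors $\psi_s$ of Section 4.3 are spin-squeezed states, a notion due to Kitagawa and Ueda [18]. The closest quantitative precedent is by Knysh, Chen and Durkin [19]. For phase estimation under independent dephasing, they find Gaussian optimal probes and a second-order variance term of order $n^{-3/2}$. On the scale of counts, that term is $\sqrt n$. Their analysis concerns the Fisher information of a prescribed channel and has no privacy constraint. Theorem 5 must handle arbitrary local measurements and derive their angles from privacy. The exponent $2/3$ in Corollary 1 is the one known from planar spin squeezing [20].

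The proofs also use several standard tools:

- geometric noise [21];
- Jordan's lemma, as applied to Bell inequalities [22];
- Robertson's uncertainty inequality [23];
- Fourier analysis under random restrictions [24];
- the recovery theorem of Fawzi and Renner [25];
- the eigenvalue formula for rank-one modifications [26].

## 7 Conclusions and Future Work

With one private bit per contributor, classical correlation improves the order in $n$ of RR's worst-case error not at all. Entanglement shared among the contributors and the collector reduces the MSE to the square root of RR's variance. This is asymptotically optimal, including the leading constant.

Three questions remain. First, we have not determined the worst-case exponent for a classical collector, which lies between $1/2$ and $2/3$. Second, we have no lower bound matching Theorem 4 for $k\ge3$. Third, it would be useful to know how much of the gain survives noisy qubits and missing reports.

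## A Proof of Theorem 1

Fix a contributor $i$, a report $y\in\{-1,1\}$, and a vector $\xi$ on all the other registers. The eigenvector of $A_i(x_i)$ with eigenvalue $y$ is
$$\cos\tfrac\alpha2\,|y\rangle+x_iy\sin\tfrac\alpha2\,|{-y}\rangle .$$
Define the bounded function
$$b(t)=2^{-n/2}\sum_{u_{-i}}\Big\langle\xi,\ f\Big(t+\sum_{j\ne i}u_j\Big)\otimes|u_{-i}\rangle\Big\rangle .$$
By (2), the quantity $\langle\xi,\mathrm{tr}_i[M^i_{y|x_i}\omega]\,\xi\rangle$ equals, up to the normalization of $\omega$,
$$\sum_s\mu(s)\,\Big|\cos\tfrac\alpha2\;b(y-s)+x_iy\sin\tfrac\alpha2\;b(-y-s)\Big|^2. \tag{6}$$

Let $N$ be the $\ell^2(\mu)$ norm of $s\mapsto b(y-s)$. Shifting $s$ by $2$ changes $\mu(s)$ by a factor of at most $e^{2\eta}$. Hence the norm of $s\mapsto b(-y-s)$ is at most $e^\eta N$.

Put $r=e^\eta\tan(\alpha/2)$, which equals $\tanh(\varepsilon/4)$ by (3). By the triangle inequality, the square root of (6) lies between $(1-r)N\cos(\alpha/2)$ and $(1+r)N\cos(\alpha/2)$ for both values of $x_i$. Therefore changing $x_i$ multiplies (6) by at most
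$$\left(\frac{1+r}{1-r}\right)^2=e^\varepsilon .$$
Since $\xi$ was arbitrary, Definition 3 holds. ∎

## B Proof of Theorem 2

Let $N_i=(1-Z_i)/2$, and let $\langle\cdot\rangle$ denote expectation in $\omega$. By (1), the error $\hat\Sigma-\Sigma$ is the observable
$$\cot\alpha\,J-2\sum_ix_iN_i .$$
The operator $Z^{\otimes n}$ maps $\psi_s$ to $\psi_{-s}$, so it preserves $\omega$. It anticommutes with $J$ and commutes with each $N_i$. The cross terms in the squared error therefore vanish. By permutation symmetry,
$$4\,\mathrm{MSE}(x)=\cot^2\alpha\,\langle J^2\rangle+4n\langle N_1\rangle+4(\Sigma^2-n)\langle N_1N_2\rangle. \tag{7}$$

Let $J_m$ be a sum of $m$ independent uniform signs, and put $\Delta f(t)=(f(t+1)-f(t-1))/2$. Then
$$\|\psi_s\|^2=\mathrm E\,f(J_n-s)^2,$$
$$\|N_1\psi_s\|^2=\mathrm E\,(\Delta f)(J_{n-1}-s)^2,\qquad \|N_1N_2\psi_s\|^2=\mathrm E\,(\Delta^2f)(J_{n-2}-s)^2 .$$

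We have $\int\phi^2=\int z^2\phi^2=1$, $\int(\phi')^2=1/4$ and $\int(\phi'')^2=3/16$. For sums over either parity class of integers, Riemann approximation gives
$$\sum f(t)^2=(1+o(1))\frac\ell2,\qquad\sum t^2f(t)^2=(1+o(1))\frac{\ell^3}2 .$$
Since $\Delta f(t)=\frac12\int_{-1}^1f'(t+r)\,dr$, Cauchy–Schwarz gives, for the same sums,
$$\sum(\Delta f)^2\le\frac12\int(f')^2=\frac\ell2\cdot\frac1{4\ell^2},\qquad \sum(\Delta^2f)^2\le\frac12\int(f'')^2=\frac\ell2\cdot\frac3{16\ell^4}.$$

By Stirling's formula, for $m\in\{n-2,n-1,n\}$ every atom of $J_m$ has probability at most $(1+o(1))\sqrt{2/(\pi n)}$. This is asymptotically exact for atoms of absolute value at most $n^{0.4}$. Put $B=(\ell/2)\sqrt{2/(\pi n)}$. Uniformly in $s$, up to factors $1+o(1)$,
$$\|\psi_s\|^2\le B,\quad \|(J-s)\psi_s\|^2\le B\ell^2,\quad \|N_1\psi_s\|^2\le\frac B{4\ell^2},\quad \|N_1N_2\psi_s\|^2\le\frac{3B}{16\ell^4}.$$
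Since $\ell=O(n^{1/3})$, we also have $\|\psi_s\|^2\ge(1-o(1))B$ whenever $|s|\le\ell$.

Finally, $\sum_s\mu(s)s^2=O(n^{1/4})=o(\ell^2)$. So the trace of the mixture in (2) is $(1+o(1))B$. Using $\|J\psi_s\|\le\|(J-s)\psi_s\|+|s|\,\|\psi_s\|$, we obtain, up to factors $1+o(1)$,
$$\langle J^2\rangle\le\ell^2,\qquad\langle N_1\rangle\le\frac1{4\ell^2},\qquad 0\le\langle N_1N_2\rangle\le\frac3{16\ell^4}.$$
Substituting these bounds and $\cot\alpha\to\kappa$ into (7) proves the theorem. ∎

## C Proof of Theorem 3

Here each $\psi_s$ is a unit vector, so $s$ has distribution $\mu$. The event $|s|>n$ has probability $e^{-\Omega(n^{7/8})}$, and $\|\Gamma(y)\|=O(n)$, so this event contributes $o(1)$. Assume that $|s|\le n$. For large $n$, no shift below then wraps around the range of $z$.

Let $W=T^J$ be the unitary that shifts $z$ by $J(u)$, and let $F_s=T^{-s}F$. Then $\psi_s=W(F_s\otimes|{\uparrow}\rangle^{\otimes n})$. By (1) and (4), the estimate is the observable
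$$G=R\sum_ix_iZ_i+\frac{\cot\alpha}2\{R,\,J-P\}.$$

The unitary $W$ commutes with $R$ and $J$. On the vectors in question, $W^\dagger(J-P)W=-P$. Put $D=(T^2-T^{-2})/(2\mathrm i)$. The operator $W^\dagger Z_iW$ flips $u_i$ and shifts $z$ by twice the original value of $u_i$. Hence, for $h\in\mathcal H_0$,
$$W^\dagger Z_iW\,\big(h\otimes|{\uparrow}\rangle_i\big)=Ch\otimes|{\uparrow}\rangle_i-\mathrm i\,Dh\otimes|{\downarrow}\rangle_i .$$
The $n$ terms containing a $\downarrow$ are orthogonal to each other and to the term containing none. Also, $RC-1=-(1-C)^2$ and $\frac12\{R,P\}=RP-\mathrm iD$. Therefore
$$\|(G-\Sigma)\psi_s\|^2=\big\|\Sigma(1-C)^2F_s+\cot\alpha\,(RP-\mathrm iD)F_s\big\|^2+n\|RDF\|^2. \tag{8}$$

The operator $D$ is a first difference, and $1-C$ is a second difference. Truncating $F$ at $|z|=n$ has a superpolynomially small effect. Taylor's formula and Riemann approximation give
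$$\|PF\|=(1+o(1))\ell,\qquad \|DF\|=\frac{1+o(1)}\ell,$$
$$\|(1-C)PF\|=O(\ell^{-1}),\qquad \|(1-C)DF\|=O(\ell^{-3}),\qquad \|(1-C)^2F\|=O(\ell^{-4}).$$

Since $|\Sigma|\le n=O(\ell^4)$, we have $\|\Sigma(1-C)^2F_s\|=O(1)$. Since $R=1+(1-C)$, $\|R\|\le3$ and $PF_s=T^{-s}(P-s)F$, we have
$$\|RPF_s\|\le(1+o(1))\ell+3|s|,\qquad\|RDF\|=\frac{1+o(1)}\ell .$$
Average (8) over $s$, using $\mathrm E\,s^2=o(\ell^2)$. This gives
$$4\,\mathrm{MSE}(x)\le(1+o(1))\Big(\kappa^2\ell^2+\frac n{\ell^2}\Big)=(2+o(1))\kappa\sqrt n=(4+o(1))\sqrt V.\qquad∎$$

## D Proof of Theorem 4

**Measurements.** On $\mathbb C^k$, let $Q|u\rangle=u|u\rangle$ for $u=0,\dots,k-1$. For $\beta\in(0,1)$, define a positive vector $v$ and a matrix $Q'$ by
$$v_u^2=\frac1k\prod_{l\ne u}\Big(1+\frac\beta{u-l}\Big),\qquad Q'=Q+\beta-k\beta\,|v\rangle\langle v| .$$
The characteristic polynomial of $Q'$ is
$$\prod_u(z-u-\beta)\cdot\Big(1+k\beta\sum_u\frac{v_u^2}{z-u-\beta}\Big).$$
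It is monic and agrees with $\prod_l(z-l)$ at the $k$ points $z=u+\beta$. So $Q'$ has the same spectrum as $Q$. Comparing traces gives $\|v\|=1$.

Contributor $i$ measures $Q$ if $x_i=-1$ and $Q'$ if $x_i=1$. In both cases the report $y_i$ lies in $\{0,\dots,k-1\}$.

**State.** Let $a$ be the unit vector with $a_u\propto(-1)^u\binom{k-1}u/v_u$, and let $\bar u=\sum_uua_u^2$. Put $\ell=n^{1/(2k-1)}$ and $f(t)=\phi((t-n\bar u)/\ell)$. The server prepares the mixture in (2), with $\mu(s)\propto e^{-|s|}$ and
$$\psi_s=\sum_{u\in\{0,\dots,k-1\}^n}f\Big(\sum_iu_i-s\Big)\prod_ia_{u_i}\,|u\rangle .$$

**Privacy.** As in Appendix A, the amplitude associated with a real eigenvector $e$ has the form $\sum_ue_ua_u\,b(u-s)$. The $\ell^2(\mu)$ norms of the functions $s\mapsto b(u-s)$ are within a factor $e^{k/2}$ of each other.

For report $y$, the eigenvector of $Q$ is $|y\rangle$. As $\beta\to0$, the corresponding eigenvector of $Q'$ tends to $|y\rangle$, and each $a_u$ tends to a nonzero limit. By the triangle inequality, the ratio of the two amplitude norms tends to $1$, uniformly in $n$ and $b$. A small enough constant $\beta=\beta(k,\varepsilon)$ therefore gives Definition 3.

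**Utility.** The collector outputs $\hat n_1=(\sum_iy_i-n\bar u)/\beta$. Let $\Pi_i$ be $|v\rangle\langle v|$ on register $i$. The error is the observable
$$\frac1\beta\Big(\sum_iQ_i-n\bar u\Big)-k\sum_{i:\,x_i=1}\Pi_i .$$
Since $v_ua_u\propto(-1)^u\binom{k-1}u$, contracting one register of $\psi_s$ with $v$ replaces $f$ by a constant multiple of its $(k-1)$-th finite difference. For fixed $r$, the squared $r$-th differences of $f$ sum to $O(\ell^{1-2r})$.

Apply the lattice local limit theorem to independent variables with distribution $(a_u^2)_u$. For sums of $n-2$, $n-1$ or $n$ such variables, every atom has probability $O(n^{-1/2})$. Atoms within $\sqrt n$ of the mean have probability $\Omega(n^{-1/2})$. The trace of the mixture is thus $\Omega(\ell/\sqrt n)$. As in Appendix B,
$$\Big\langle\Big(\sum_iQ_i-n\bar u\Big)^2\Big\rangle=O(\ell^2),\qquad\langle\Pi_1\rangle=O(\ell^{-2(k-1)}),\qquad\langle\Pi_1\Pi_2\rangle=O(\ell^{-4(k-1)}).$$
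Hence
$$\mathrm{MSE}(x)=O\big(\ell^2+n\ell^{-2(k-1)}+n^2\ell^{-4(k-1)}\big)=O\big(n^{2/(2k-1)}\big).\qquad∎$$

## E Proof of Lemma 1

Adding one ancilla for each value of $x_i$ makes both measurements of contributor $i$ projective. They are then described by two $\pm1$-valued observables.

Jordan's lemma states that two such observables on a finite-dimensional space decompose into common invariant blocks of dimension one or two. On an irreducible two-dimensional block, they have the form (1) in a suitable basis. A one-dimensional block embeds in a qubit on which they also have that form. The angle is $0$ if the two eigenvalues agree and $\pi/2$ otherwise.

Both measurements commute with the block projections. Measuring the block labels first therefore leaves the view unchanged. Decompose each resulting state into pure states, and let $\lambda$ record the labels and the pure component.

In a classical scheme, condition instead on each contributor's response function and on the collector's share. A constant response function has angle $0$, and the other two response functions have angle $\pi/2$.

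Finally, clipping $\hat\Sigma$ to $[-n,n]$ cannot increase the error. Given $y$, let $M(dt)$ be the collector's measurement, and put $\Gamma(y)=\int t\,M(dt)$. Then $\|\Gamma(y)\|\le n$ and
$$\int(t-\Sigma)^2M(dt)-(\Gamma(y)-\Sigma)^2=\int\big(t-\Gamma(y)\big)M(dt)\big(t-\Gamma(y)\big)\succeq0 .$$
So measuring $\Gamma(y)$ is at least as accurate. ∎

## F Proof of Lemma 2

Let $I$ be the set of the $m$ contributors. Define
$$w_i=\kappa_0\tan\alpha_i\in[0,1],\qquad K=\sum_{i\in I}w_iY_i .$$
Write $\langle\cdot\rangle$ for expectation in $\psi$. Put $a^2=\sum_ie_i$ and $b^2=e_\emptyset$, so that $a^2+b^2\le\sigma_\lambda^2$ by (5).

If $j\in U$, then $G_U$ acts on qubit $j$ through a factor $Z_j$, so it anticommutes with $Y_j$. If $j\notin U$, then $G_U$ is affine in $\cos\alpha_jX_j$. Since $[Y_j,X_j]=-2\mathrm iZ_j$ and $w_j\cos\alpha_j=\kappa_0\sin\alpha_j$, we get
$$[w_jY_j,\,G_U]=-2\mathrm i\kappa_0\,G_{U\cup\{j\}}\qquad(j\in I\setminus U). \tag{9}$$

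**A lower bound on $\|K\psi\|$.** By (9), $[K,G_\emptyset]=-2\mathrm i\kappa_0\sum_{i\in I}G_i$. Cauchy–Schwarz gives $|\langle[K,G_\emptyset]\rangle|\le2b\|K\psi\|$. We also have
$$|\langle G_i\rangle-1|\le\sqrt{e_i},\qquad\sum_{i\in I}\sqrt{e_i}\le a\sqrt m .$$
Therefore
$$\kappa_0\big(m-a\sqrt m\big)\le b\,\|K\psi\|. \tag{10}$$

**An upper bound on $\|K\psi\|$.** Let $i\in I$. Since $Y_i$ anticommutes with $G_i$, equation (9) gives
$$Y_iKG_i+G_iY_iK=Y_i[K,G_i]=2w_iG_i-2\mathrm i\kappa_0\sum_{j\in I\setminus\{i\}}Y_iG_{\{i,j\}}. \tag{11}$$
The operator $Y_i$ is unitary and commutes with $K$, and $\|G_i\psi-\psi\|=\sqrt{e_i}$. So the expectation of the left side of (11) differs from $2\langle Y_iK\rangle$ by at most $2\sqrt{e_i}\,\|K\psi\|$.

Take expectations in (11), multiply by $w_i/2$, and sum over $i\in I$. This yields
$$\|K\psi\|^2\le a\sqrt m\,\|K\psi\|+\big(m+a\sqrt m\big)+\kappa_0\sum_{i\ne j\in I}\sqrt{e_{\{i,j\}}} .$$
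The last sum runs over ordered pairs. By (5) and Cauchy–Schwarz, it is at most $\sqrt2\,m\sigma_\lambda$. Also $a\sqrt m\le m\sigma_\lambda$. Solving the quadratic inequality gives
$$\|K\psi\|\le\sqrt m\Big(a+\sqrt{1+(1+2\kappa_0)\sigma_\lambda}\Big). \tag{12}$$

Combine (10) and (12), and divide by $\sqrt m$. The bounds $ab\le\sigma_\lambda^2/2$ and $a,b\le\sigma_\lambda$ give the stated inequality. Its last two terms are $O(1+\sigma_\lambda^{3/2})$, which gives the asymptotic statement. ∎

## G Proof of Lemma 3

We use the following result of Fawzi and Renner [25], with information measured in nats. For every finite-dimensional state $\nu_{ABC}$, there is a channel $\mathcal R$ from $B$ to $BC$ such that
$$\Big\|\sqrt{\nu_{ABC}}\,\sqrt{\mathcal R(\nu_{AB})}\Big\|_1\ge e^{-I(A;C|B)/2}.$$
By the Fuchs–van de Graaf inequality, this implies
$$\tfrac12\big\|\nu_{ABC}-\mathcal R(\nu_{AB})\big\|_1\le\sqrt{I(A;C\mid B)}. \tag{13}$$

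**The experiment.** Let $x$ be uniform, and fix a set $\mathcal T\subseteq[n]$. Contributors outside $\mathcal T$ report as usual. Each $j\in\mathcal T$ instead measures $X_j$, obtains $u_j$, and announces $h_j=u_jc_j$. Here $c_j$ is $\cos\alpha_j$ rounded to a multiple of $n^{-3}$. The hint $h=(h_j)_{j\in\mathcal T}$ takes at most $L^{|\mathcal T|}$ values.

Let $\mathcal V$ consist of $\mathcal H_0$ and the reports from outside $\mathcal T$. Measurements on $\mathcal T$ do not affect the marginal state of $\mathcal V$. So $\mathcal V$ is distributed as a part of the real view.

For $i\notin\mathcal T$, define a guess $b_i\in\{-1,0,1\}$ of $x_i$ as follows. Evaluate $\partial_i\Gamma$ at $h_j$ for $j\in\mathcal T$ and at $y_j$ for the other $j\ne i$. Measure the resulting operator on $\mathcal H_0$ to obtain a real number $d$. Put
$$b_i=y_i\,g(d),\qquad g(d)=\mathrm{sgn}(d)\,\mathbf 1[\,|d|<1/\tau\,].$$
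Define the score $\pi_i=\mathrm E[x_ib_i-\tau|b_i|]$. Each $i$ is treated in a separate experiment, so these measurements need not be compatible.

**Privacy bounds the scores from above.** Let $x_{<i}$ be the values with smaller index outside $\mathcal T$, and put $I_i=I(x_i;h\mid\mathcal V,x_{<i})$. Since $h$ is classical, the chain rule gives
$$\sum_{i\notin\mathcal T}I_i=I\big(x_{[n]\setminus\mathcal T};\,h\mid\mathcal V\big)\le|\mathcal T|\ln L .$$
Apply (13) with $A=x_i$, $B=(\mathcal V,x_{<i})$ and $C=h$. In the recovered state, $b_i$ is obtained by processing $(\mathcal V,x_{<i})$ alone. Definition 2, averaged over the other values, then gives
$$\Pr[b_i=x_i]\le e^\varepsilon\Pr[b_i=-x_i]+\delta .$$
Since $1+\tau=e^\varepsilon(1-\tau)$, the score in the recovered state is at most $\delta$.

The variable $x_ib_i-\tau|b_i|$ ranges over an interval of length $2$. Hence $\pi_i\le\delta+2\sqrt{I_i}$ in the true state, and
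$$\sum_{i\notin\mathcal T}\pi_i\le n\delta+2\sqrt{n|\mathcal T|\ln L}. \tag{14}$$

**Accuracy bounds the scores from below.** For $s\in[-1,1]$ and real $d$, we claim that
$$s\,g(d)-\tau|g(d)|\ge(|s|-\tau)_+-2|sd-1|. \tag{15}$$
There are three cases.

- If $sd\le0$, the left side is at least $-|s|-\tau$. The claim follows from $(|s|-\tau)_++|s|+\tau\le2\le2|sd-1|$.
- If $sd>0$ and $|d|\ge1/\tau$, the left side is $0$, and $|s|-\tau\le\tau(sd-1)$.
- If $sd>0$ and $|d|<1/\tau$, the left side is $|s|-\tau$. If this is negative, then $\tau-|s|\le\tau(1-sd)$.

Fix $\lambda$ and $x$. Let $\Lambda_i$ be $\partial_i\Gamma$ evaluated at $\cos\alpha_jX_j$ for $j\in\mathcal T$ and at $A_j(x_j)$ for the other $j\ne i$. Let $\tilde\Lambda_i$ be the same operator with $c_j$ in place of $\cos\alpha_j$ for $j\in\mathcal T$. The number $d$ is the outcome of measuring $\tilde\Lambda_i$. This operator acts trivially on qubit $i$ and does not depend on $x_i$.

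Since $\mathrm E_{x_i}[x_iA_i(x_i)]=S_i$, we have
$$\pi_i=\mathrm E_{\lambda,x}\big\langle\psi,\big(S_i\,g(\tilde\Lambda_i)-\tau|g(\tilde\Lambda_i)|\big)\psi\big\rangle .$$
The operators $S_i$ and $\tilde\Lambda_i$ commute, and $|S_i|=\sin\alpha_i$. Applying (15) to their joint spectrum gives
$$\pi_i\ge\mathrm E_\lambda(\sin\alpha_i-\tau)_+-2\,\mathrm E_{\lambda,x}\big\|(S_i\tilde\Lambda_i-1)\psi\big\|. \tag{16}$$

All partial derivatives of the multilinear polynomial $\Gamma$ have norm at most $n$ on $[-1,1]^n$. So $\|\tilde\Lambda_i-\Lambda_i\|\le|\mathcal T|\cdot n\cdot n^{-3}\le1/n$. Moreover, Taylor expansion and Parseval's identity give
$$S_i\Lambda_i=\sum_{U\ni i,\ U\cap\mathcal T=\emptyset}x_{U\setminus\{i\}}G_U,\qquad \mathrm E_x\big\|(S_i\Lambda_i-1)\psi\big\|^2=\sum_{U\ni i,\ U\cap\mathcal T=\emptyset}e_U .$$

**Averaging over $\mathcal T$.** Put each contributor in $\mathcal T$ independently with probability $\beta$. Since $r(1-\beta)^r\le1/\beta$ for all $r\ge0$,
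$$\mathrm E\sum_{i\notin\mathcal T}\big\|(S_i\Lambda_i-1)\psi\big\|^2=\mathrm E_\lambda\sum_U|U|(1-\beta)^{|U|}e_U\le\frac{\sigma^2}\beta .$$
Sum (16) over $i\notin\mathcal T$ and apply Cauchy–Schwarz. The omitted contributors account for at most $\beta n$ in expectation, so
$$\mathrm E_{\mathcal T}\sum_{i\notin\mathcal T}\pi_i\ge\sum_i\mathrm E_\lambda(\sin\alpha_i-\tau)_+-\beta n-2\sqrt{n\sigma^2/\beta}-2 .$$
By (14) and Jensen's inequality, the left side is at most $n\delta+2n\sqrt{\beta\ln L}$. Dividing by $n$ proves the stated bound.

If all angles lie in $\{0,\pi/2\}$, then each $h_j$ lies in $\{-1,0,1\}$, so one may take $L=3$. ∎
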